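# The Gini Distance between Partitions Has an Uncomputable Geometry

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Simovici and Jaroszewicz derived from generalized entropy two metrics, $d_\beta$ and $e_\beta$, on the partitions of a finite set. We ask which laws these metrics obey besides the triangle inequality. We show that there is a fixed $n$ with the following properties, for either metric and every computable $\beta>1$, including the Gini case $\beta=2$. The integer linear inequalities that hold for the distances among any $n$ partitions are not recursively enumerable. No algorithm approximates, to arbitrary prescribed accuracy, the least distortion with which an $n$-point metric can be represented by partitions. The proof uses the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick.*

RÉSUMÉ. *Il existe un entier $n$ tel que, pour tout $\beta>1$ calculable, les inégalités linéaires à coefficients entiers satisfaites par les distances d'entropie généralisée entre $n$ partitions ne sont pas récursivement énumérables. La distorsion minimale d'une représentation par des partitions n'est pas calculable.*

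KEYWORDS: *Gini index, generalized conditional entropy, metric, partition, distortion, undecidability*

MOTS-CLÉS : *indice de Gini, entropie conditionnelle généralisée, métrique, partition, distorsion, indécidabilité*

## 1. Introduction

In [SIM 03] Simovici and Jaroszewicz extended the partition distances of López de Mántaras [MÁN 91] to a family that includes a distance based on the Gini index. Their decision trees split on the attribute nearest to the target, and much of their paper leads up to the triangle inequality. Every law of this kind restricts how close attributes can be to one another and to the target. We ask whether the list of such laws can be completed.

Write $\mathsf{PART}(A)$ for the partitions of a finite nonempty set $A$, $\pi(x)$ for the block of $\pi$ containing $x$, and $\pi\le\sigma$ when $\pi$ refines $\sigma$. Throughout, $\beta>1$ and $s=\beta-1$. Up to a constant factor, the conditional entropy of [SIM 03] is

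$$\mathcal H_\beta(\pi|\sigma)=\sum_{C\in\sigma}\frac{|C|}{|A|}\Bigl(1-\sum_{B\in\pi}\Bigl(\frac{|B\cap C|}{|C|}\Bigr)^\beta\Bigr),$$

and $\mathcal H_\beta(\pi)=\mathcal H_\beta(\pi|\{A\})$. It is proved there that

$$d_\beta(\pi,\sigma)=\mathcal H_\beta(\pi|\sigma)+\mathcal H_\beta(\sigma|\pi),\qquad e_\beta(\pi,\sigma)=\frac{2d_\beta(\pi,\sigma)}{d_\beta(\pi,\sigma)+\mathcal H_\beta(\pi)+\mathcal H_\beta(\sigma)}$$

are metrics and that $e_\beta\le1$. We read $0/0$ as $0$.

**Definition 1.1** Let $\rho\in\{d_\beta,e_\beta\}$. The cone $\mathcal C_n(\rho)$ is the closure of the set of arrays $(\lambda\rho(\pi_i,\pi_j))_{i<j}$, where $\lambda>0$, $A$ is any finite nonempty set, and $\pi_1,\dots,\pi_n\in\mathsf{PART}(A)$.

An inequality $\sum_{i<j}c_{ij}\rho(\pi_i,\pi_j)\ge0$ is *valid* if it holds for all such partitions.

The *distortion* $c_\rho(D)$ of an $n$-point metric $D$ is the infimum of the numbers $L$ such that $D_{ij}\le\lambda\rho(\pi_i,\pi_j)\le LD_{ij}$ for some $\lambda>0$ and some partitions. □

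The array $|A|d_\beta$ is additive under disjoint unions, so $\mathcal C_n(d_\beta)$ is convex.

**Theorem 1.2** *There is an integer $n_0$ such that the following hold for all $n\ge n_0$, all real $\beta>1$, and $\rho\in\{d_\beta,e_\beta\}$.*

1. *The cone $\mathcal C_n(\rho)$ is not semialgebraic.*
2. *If $\beta$ is computable, the valid inequalities on $n$ partitions with integer coefficients are not recursively enumerable. Thus validity is undecidable, and no effective sound proof system derives all of them.*
3. *If $\beta$ is computable, no algorithm, given a rational $n$-point metric $D$ and a rational $\varepsilon>0$, computes $c_\rho(D)$ to within $\varepsilon$.*

The closest earlier results concern Shannon entropy. Conditional information inequalities are undecidable [LI 23, KÜH 22]. So are membership in the closed entropy cone [YAS 25] and, by recent preprints, unconditional information inequalities [UND 26, DIO 26]. Such results do not exclude approximating a cone to any desired accuracy, and [UNI 26] leaves open whether the support function of the normalized entropy cone is computable. Theorem 1.2 excludes approximation for the cones considered here, and it involves only pairwise distances.

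In metric geometry, the corresponding cone for $\ell_1$ is polyhedral [DEZ 97]. Isometric embeddability in CAT(0) spaces is undecidable, but it is characterized by an algorithmically generated list of inequalities [FIN 26]. Part 2 shows that the valid inequalities for partitions cannot be generated in this way.

Our source of undecidability is the work on the Aldous–Lyons conjecture in [BOW 24, BOW 25], stated below as Theorem 5.2. We also borrow several devices:

- Three pairwise independent variables force uniformity, as in [LI 23].
- Products are encoded on three sheets, as in the Dowling geometries of [KÜH 22].
- Computation by local rules in the plane is standard [ROB 71].
- Isolated points on a convex curve encode integers, as in [HAT 11].

The main new step is in Sections 2 and 3. There we recover the refinement order, up to reversal, from distances known only in the limit and up to scale.

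## 2. A Local Form of the Triangle Inequality

For $x\in A$ put

$$r_x(\pi|\sigma)=\frac{|\pi(x)\cap\sigma(x)|}{|\sigma(x)|},\qquad h_x(\pi|\sigma)=1-r_x(\pi|\sigma)^s,\qquad \delta_x(\pi,\sigma)=h_x(\pi|\sigma)+h_x(\sigma|\pi).$$

Then $\mathcal H_\beta(\pi|\sigma)$ and $d_\beta(\pi,\sigma)$ are the averages of $h_x(\pi|\sigma)$ and $\delta_x(\pi,\sigma)$ over $A$.

**Lemma 2.1** *If $m$ elements are deleted from $A$, the absolute changes of $h_x(\pi|\sigma)$ at the remaining elements sum to at most $2sm$.*

**Proof.** It suffices to delete one element $y$. Let $k=|\sigma(y)|$ and $l=|\pi(y)\cap\sigma(y)|$. The logarithm of the denominator of $r_x$ changes at $k-1$ elements, by at most $1/(k-1)$ each. That of the numerator changes at $l-1$ elements, by at most $1/(l-1)$ each. Finally, $|u^s-v^s|\le s|\ln u-\ln v|$ on $(0,1]$. ∎

**Lemma 2.2** *Let $\Gamma=\sum_x\bigl(h_x(\pi|\sigma)+h_x(\sigma|\tau)-h_x(\pi|\tau)\bigr)$. Then $\Gamma\ge0$. For each $\varepsilon>0$ there is $c=c(\beta,\varepsilon)$ such that the equalities*

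$$h_x(\pi|\tau)=h_x(\pi|\sigma)+h_x(\sigma|\tau),\qquad h_x(\pi|\sigma)\,h_x(\sigma|\tau)=0\tag{1}$$

*hold to within $\varepsilon$ at all but at most $c\Gamma$ elements.*

**Proof.** Put $u=r_x(\pi|\sigma)$, $\bar u=r_x(\pi|\sigma\wedge\tau)$, $v=r_x(\sigma|\tau)$ and $w=r_x(\pi|\tau)$, where $\wedge$ denotes common refinement. Then $w\ge\bar uv$, and the summand of $\Gamma$ equals

$$(\bar u^s-u^s)+(1-\bar u^s)(1-v^s)+\bigl(w^s-(\bar uv)^s\bigr).$$

By strict convexity, $\psi(\bar u,u)=\bar u^\beta-u^\beta-\beta u^s(\bar u-u)$ is nonnegative and vanishes only for $\bar u=u$. Summing over $B\in\pi$, $C\in\sigma$, $F\in\tau$ with $C\cap F\ne\emptyset$, we have

$$\sum_x(\bar u^s-u^s)=\sum_{B,C,F}|C\cap F|\,\psi\Bigl(\frac{|B\cap C\cap F|}{|C\cap F|},\frac{|B\cap C|}{|C|}\Bigr)\ge\sum_x\psi(\bar u,u).$$

The equality holds because the linear terms cancel in the sum over $F$. The inequality uses $|C\cap F|\ge|B\cap C\cap F|$. Therefore

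$$\Gamma\ge\sum_x\Bigl[\psi(\bar u,u)+(1-\bar u^s)(1-v^s)+w^s-(\bar uv)^s\Bigr].$$

The bracket is continuous and nonnegative on the compact set $\{w\ge\bar uv\}\subseteq[0,1]^4$, and (1) holds at its zeros. Hence it is bounded away from zero where (1) fails by at least $\varepsilon$. ∎

**Definition 2.3** Let $D\in\mathcal C_n(d_\beta)$ be indexed by $n$ symbols. A *realization* of $D$ is a sequence of finite sets $A$, each with a partition for every symbol and a scale $N>0$, such that

$$\sum_{x\in A}\delta_x(\pi,\sigma)=ND(\pi,\sigma)+o(N).$$

A triple $(\pi,\sigma,\tau)$ is *tight* if $D(\pi,\sigma)+D(\sigma,\tau)=D(\pi,\tau)$. □

We omit the index of the sequence and denote each partition by its symbol. For a tight triple, $\Gamma$ and its counterpart for the reversed triple are nonnegative and sum to $o(N)$. Let $\varepsilon$ tend to zero slowly in Lemma 2.2. Then all but $o(N)$ elements satisfy (1) for every tight triple, with a uniform error $o(1)$. We call these elements *regular*.

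## 3. A Rigidity Property of Generalized Distances

The scale $N$ may be much smaller than $|A|$. The next lemma locates the elements that account for the distances. The *$K_{3,3}$ metric* on two triples of points has distance $1$ between the triples and distance $2$ within each triple.

**Lemma 3.1** *Suppose that $D$ restricts to the $K_{3,3}$ metric on $\{p_1,p_2,p_3\}$ and $\{q_1,q_2,q_3\}$. In any realization, the regular elements form three classes on which the values $h_x$ for distinct symbols among these six are as follows, up to a uniform $o(1)$:*

- *on $A_0$, all values are $0$;*
- *on $A_+$, the values $h_x(p_i|q_j)$ are $0$ and all others are $1$;*
- *on $A_-$, the values $h_x(q_j|p_i)$ are $0$ and all others are $1$.*

*Moreover, $|A_+|+|A_-|=N+o(N)$, and $\sum_{x\in A_0}\delta_x=o(N)$ for every pair of the six symbols.*

**Proof.** By compactness, for the first claim it suffices to determine the limits $h,\delta$ of $h_x,\delta_x$ along sequences of regular elements.

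The three equations $\delta(p_i,p_k)=\delta(p_i,q_j)+\delta(q_j,p_k)$, $i<k$, show that $\delta(p_i,q_j)$ does not depend on $j$. Symmetrically, it does not depend on $i$. Call it $t$. If $t=0$, all values vanish.

Let $t>0$ and fix $j$. If some $h(p_i|q_j)$ is positive, then (1) gives $h(q_j|p_k)=0$ for both $k\ne i$. Hence $h(p_k|q_j)=t$, and so $h(q_j|p_i)=0$ as well. Thus either $h(p_i|q_j)=0$ for all $i$, or $h(q_j|p_i)=0$ for all $i$. The same argument applies with $i$ fixed, so the same alternative holds for all nine pairs.

By symmetry assume the first alternative. By (1), all the other values equal $t$. Write $t=1-r^s$ and suppose that $r>0$. Each of $q_1(x)$ and $q_2(x)$ lies in $p_1(x)\cap p_2(x)$, apart from a vanishing proportion. All three sets have size $(r+o(1))|p_1(x)|$. This gives $h(q_1|q_2)=0$, a contradiction. So $t=1$, which proves the first claim.

For $x\in A_0$ the six blocks have asymptotically the same size, and uniformly

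$$\delta_x(\pi,\sigma)=(s+o(1))\,\frac{|\pi(x)\mathbin\triangle\sigma(x)|}{|p_1(x)|}.\tag{2}$$

For two triples of sets, the six symmetric differences within the triples have total size at most that of the nine between them. Indeed, an element lying in $k$ sets of one triple and $l$ of the other contributes $(k-l)^2$ to the excess.

Let $\alpha$ be a limit point of $(|A_+|+|A_-|)/N$. Along the corresponding subsequence, $N^{-1}\sum_{A_0}\delta_x$ tends to $(1-\alpha)D$. Thus $\alpha\le1$, and (2) gives $12(1-\alpha)\le9(1-\alpha)$. Hence $\alpha=1$. ∎

Let $\mathcal P$ be a finite nonempty partially ordered set. Add a symbol $\sigma'$ for each $\sigma\in\mathcal P$, and four symbols $y_1,y_2,z_1,z_2$. Let $n=2|\mathcal P|+4$ and consider the following equations.

**(O1)** For every $\sigma\in\mathcal P$, $D$ is the $K_{3,3}$ metric on $\{y_1,y_2,\sigma\}$ and $\{z_1,z_2,\sigma'\}$.

**(O2)** $D(\pi,\sigma')=D(\pi,\sigma)+1$ whenever $\pi<\sigma$ in $\mathcal P$.

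**Theorem 3.2** *(a) The $d_\beta$-array of an order-preserving map $\mathcal P\to\mathsf{PART}(A)$ extends to some $D\in\mathcal C_n(d_\beta)$ satisfying (O1) and (O2).*

*(b) If $D\in\mathcal C_n(d_\beta)$ satisfies (O1) and (O2), its restriction to $\mathcal P$ has a realization with $N=|A|$ and $A=A_+\sqcup A_-$, in which no block meets both parts. The partitions preserve the order of $\mathcal P$ on $A_+$ and reverse it on $A_-$.*

**Proof.** (a) Partition the elements $(x,\xi_1,\dots,\xi_6)$ of $A\times\{1,\dots,k\}^6$ according to the following data:

$$\sigma:(\sigma(x),\xi_1),\qquad y_1:\xi_2,\qquad y_2:\xi_3,$$

$$z_1:(x,\xi_1,\xi_2,\xi_3,\xi_4),\qquad z_2:(x,\xi_1,\xi_2,\xi_3,\xi_5),\qquad\sigma':(\sigma(x),\xi_1,\xi_2,\xi_3,\xi_6).$$

As $k\to\infty$, a conditional entropy tends to $1$ if its first argument uses a coordinate $\xi_i$ that the second does not. Otherwise it equals the conditional entropy of the corresponding partitions of $A$. The limit array has the required properties.

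(b) Take any realization of $D$ and apply Lemma 3.1 for each $\sigma$. The classes do not depend on $\sigma$, because they can be read from $h_x(y_1|z_1)$ and $h_x(z_1|y_1)$. On $A_0$, formula (2) holds for all $\pi,\sigma\in\mathcal P$, with $p_1=y_1$. Comparing both blocks with $y_1(x)$ gives $\sum_{A_0}\delta_x(\pi,\sigma)=o(N)$.

Let $\pi<\sigma$. The triple $(\sigma',\sigma,\pi)$ is tight and $h_x(\sigma'|\sigma)\to1$ on $A_+$. So (1) gives $h_x(\sigma|\pi)\to0$ there, and eventually $\sigma(x)$ contains more than half of $\pi(x)$. Two elements of $A_+$ in one $\pi$-block therefore lie in one $\sigma$-block. On $A_-$ the reversed triple gives $h_x(\pi|\sigma)\to0$, and the order is reversed.

It remains to separate the classes. Fix $\sigma\in\mathcal P$, and let $(\tau,S)$ be either $(y_1,A_+\cup A_-)$ or $(\sigma',A_+)$. Then $h_x(\tau|\sigma)$ tends to $1$ on $S$ and to $0$ at the other regular elements. Also,

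$$\sum_{x\notin S}h_x(\tau|\sigma)=o(N).\tag{3}$$

Suppose a block $C\in\sigma$ contains a regular element $x\notin S$. Then $C\cap\tau(x)$ has size $(1-u)|C|$ with $u=o(1)$. This set misses $S$, since $h_x(\tau|\sigma)$ is constant on it. Its contribution to (3) is eventually

$$(1-u)|C|\bigl(1-(1-u)^s\bigr)\ge\tfrac s2u|C|\ge\tfrac s2|C\cap S|.$$

So only $o(N)$ elements of $S$ lie in such blocks. Delete them, for all $\sigma$ and both choices of $(\tau,S)$, and delete the elements that are not regular. By Lemma 2.1, the total change in the values $\delta_x$ is $o(N)$.

Now no block of a partition indexed by $\mathcal P$ meets two classes. Removing $A_0$ therefore changes no value on $A_+\cup A_-$, and it leaves $N+o(N)$ elements. ∎

## 4. Partitions and Permutations

Let $\mathbb F$ be a free group of finite rank and let $W\subseteq\mathbb F$ be finite. If $\mathbb F$ acts on the right on a finite nonempty set $X$, the *pattern* of $x\in X$ is $\{w\in W\mid xw=x\}$. Fix a family $\mathcal J$ of subsets of $W$. We express by distances that almost all patterns lie in $\mathcal J$.

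Choose a finite set $L$ of reduced words that is closed under prefixes and contains $W$, the identity $1$, the generators and their inverses. The symbols of $\mathcal P$ are:

- $T,G,E,U_1,U_2,U_3,I_0,I_1,I_2$, where we write $U=U_1$;
- $R^{ij}_w$ for $w\in L$ and $0\le i<j\le2$;
- $Z_{v,w}$ whenever $v,w,vw\in L$;
- $Y_J$ for $J\in\mathcal J$.

The order is generated by

$$G<U_i<T,\qquad E<U<I_l<T,\qquad E<R^{ij}_w<I_l\quad(l\ne i,j),$$

$$R^{01}_v,\ R^{12}_w,\ R^{02}_{vw}<Z_{v,w}<T,\qquad E<Y_J<R^{01}_w\quad(w\in J\cup\{1\}).$$

Define

$$\kappa=1-3^{-s},\qquad a=1-(1/3)^\beta-(2/3)^\beta,\qquad b=\tfrac23(1-2^{-s}).$$

Then

$$a+b>\kappa,\qquad a>b.\tag{4}$$

The first inequality follows from $\kappa=a+(2/3)^\beta(1-2^{-s})$. The second is strict concavity of $1-p^\beta-(1-p)^\beta$, applied at $\frac13=\frac23\cdot\frac12+\frac13\cdot0$.

Put $m_J=D(E,Y_J)/b$. We add the following linear equations to (O1) and (O2).

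**(E1)** $D(T,U_i)=D(U_i,G)=\kappa$, $\ D(U_i,U_j)=2\kappa$ for $i\ne j$, and $D(T,G)=1-9^{-s}$.

**(E2)** $D(T,I_l)=a$, $\ D(I_l,U)=b$, and $D(I_k,I_l)=2b$ for $k\ne l$.

**(E3)** $D(E,Z)=\kappa$ and $D(U,Z)=D(U,T)+D(T,Z)$ for each $Z=Z_{v,w}$.

**(E4)** $D(E,R^{ij}_w)=b$.

**(E5)** $\sum_Jm_J=1$, $\ D(Y_J,Y_{J'})=b(m_J+m_{J'})$ for $J\ne J'$, and $D(R^{01}_1,R^{01}_w)=2b\sum_{J\not\ni w}m_J$ for $w\in W$.

Call the whole system $\Sigma$.

**Theorem 4.1** *(a) If all patterns of a finite action lie in $\mathcal J$, then $\Sigma$ has a solution in $\mathcal C_n(d_\beta)$ for which $m_J$ is the proportion of points with pattern $J$.*

*(b) For every solution of $\Sigma$ in $\mathcal C_n(d_\beta)$, there are finite actions in which the proportion of points with pattern $J$ tends to $m_J$ for each $J\in\mathcal J$.*

**Proof.** (a) Let $A$ consist of the triples $(x,i,i')\in X\times\mathbb Z_3^2$, and let $T=\{A\}$. The partitions $U_1,U_2,U_3,G,E$ record $i$, $i'$, $i+i'$, $(i,i')$ and $(x,i)$, respectively. The partition $I_l$ records whether $i=l$. The others are obtained by fusing blocks of $E$:

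- $R^{ij}_w$ fuses $(x,i)$ with $(xw,j)$, for every $x$;
- $Z_{v,w}$ fuses $(x,0)$, $(xv,1)$ and $(xvw,2)$, for every $x$;
- $Y_J$ fuses $(x,0)$ with $(x,1)$ when $x$ has pattern $J$.

This family preserves the order, and direct evaluation gives (E1)–(E5). Apply Theorem 3.2(a).

(b) Start from the realization of Theorem 3.2(b). "Almost all" will mean all but $o(|A|)$ elements, with errors $o(1)$ uniform over the elements retained. Deleting $o(|A|)$ elements preserves the order relations and, by Lemma 2.1, the limit $D$. By Markov's inequality, a property of almost all elements holds on a proportion $1-o(1)$ of $\sigma(x)$ for almost all $x$, whatever the partition $\sigma$.

*Step 1: splitting into thirds.* For $i\ne j$, the triples $(U_i,T,U_j)$ and $(U_i,G,U_j)$ are tight. On $A_+$ we have $h_x(T|U_j)=h_x(U_i|G)=0$. At regular elements of $A_+$, (1) therefore gives, up to $o(1)$,

$$h_x(U_i|T)=h_x(U_i|U_j)=h_x(G|U_j).$$

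Since there are three indices, the six values $h_x(U_i|T)$ and $h_x(G|U_j)$ agree up to $o(1)$. Put $t_x=1-\delta_x(T,U)$. As $G(x)\subseteq U(x)\subseteq T(x)$, we obtain

$$1-\delta_x(T,G)=t_x^2+o(1).$$

The same formula holds on $A_-$, by exchanging $T$ and $G$ in the argument. By (E1), the averages of $t_x$ and $t_x^2$ tend to $3^{-s}$ and $9^{-s}$. The variance tends to zero, so $t_x=3^{-s}+o(1)$ for almost all $x$.

Call the $T$-blocks in $A_+$ and the $U$-blocks in $A_-$ *large*. After deleting $o(|A|)$ elements, every large block is divided by the other partition into exactly three parts, each of relative size $1/3+o(1)$. We call these parts *thirds*.

*Step 2: excluding the reversed order.* On a large block, $I_l$ lies between $T$ and $U$. If it equals one of them, the pair $(d_\beta(T,I_l),d_\beta(I_l,U))$ computed on that block is $(0,\kappa)$ or $(\kappa,0)$, up to $o(1)$. Otherwise $I_l$ separates one third from the other two. The pair is then $(a,b)$ in $A_+$ and $(b,a)$ in $A_-$, up to $o(1)$.

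By (E2), the weighted average of these pairs tends to $(a,b)$. By (4), almost all elements lie in large blocks of $A_+$ in which every $I_l$ separates one third. On such a block, $d_\beta(I_k,I_l)$ is $0$ if the two thirds coincide and $2b+o(1)$ otherwise.

Using (E2) again and deleting $o(|A|)$ elements, we may assume that $A=A_+$ and that $I_0,I_1,I_2$ separate different thirds in every $T$-block. Let the *sheet* $S_l$ be the union of the thirds separated by $I_l$.

*Step 3: matching the sheets.* Fix $Z=Z_{v,w}$. Applying Lemma 2.2 to the tight triple $(U,T,Z)$ gives $h_x(U|Z)=\kappa+o(1)$ for almost all $x$. We have $h_x(E|Z)\ge h_x(U|Z)$, and the average of $h_x(E|Z)$ tends to $\kappa$. Hence, for almost all $x$, both $E(x)$ and $U(x)\cap Z(x)$ occupy $1/3+o(1)$ of $Z(x)$.

So for almost all $x$, the block $Z(x)$ consists, apart from a vanishing proportion, of three $E$-blocks of asymptotically equal size, one in each sheet. Call these its *main* blocks.

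Let $R=R^{ij}_w$, let $l$ be the remaining index, and take any symbol $Z>R$ of the form above. One exists among $Z_{w,1}$ and $Z_{1,w}$. Since $R\le Z\wedge I_l$, for almost all $x$ we have

$$h_x(E|R)=o(1)\ \text{ on }S_l,\qquad h_x(E|R)\le1-2^{-s}+o(1)\ \text{ on }S_i\cup S_j.$$

By (E4), the second bound is attained almost everywhere, up to $o(1)$. Thus, for almost all $x\in S_i\cup S_j$, the block $R(x)$ consists of the two main blocks of $Z(x)$ in these sheets, apart from a vanishing proportion.

Call $E$-blocks $B\subseteq S_i$ and $B'\subseteq S_j$ *$R$-partners* if they lie in one $R$-block and each occupies more than $2/5$ of it. A block has at most one $R$-partner. Number the elements of each $E$-block once and for all. Let $f^{ij}_w$ send the $k$-th element of $B$ to the $k$-th element of its partner, when this exists.

This is a partial injection from almost all of $S_i$ onto almost all of $S_j$. Compose maps from left to right. The description by main blocks gives

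$$f^{01}_vf^{12}_w=f^{02}_{vw}\quad\text{almost everywhere, whenever }v,w,vw\in L.\tag{5}$$

Put $X=S_0$ and $g_w=f^{01}_w(f^{01}_1)^{-1}$. From (5) we get $f^{01}_1f^{12}_w=f^{01}_wf^{12}_1$, and then $g_vg_w=g_{vw}$, almost everywhere. Extend the maps $g_w$ of the generators to permutations of $X$. This defines an action of $\mathbb F$. Since $g_1$ is the identity almost everywhere, $xw=xg_w$ holds almost everywhere for the inverses of the generators too. By induction on length, it holds for each $w\in L$.

*Step 4: reading the patterns.* Write $R_w=R^{01}_w$, and let $\mu$ denote proportion in $X$. Let $X_J$ consist of the $x\in X$ such that $E(x)$ has an $R_1$-partner contained in $Y_J(x)$. Since $E\le Y_J\le R_1$, Step 3 gives

$$d_\beta(E,Y_J)=b\,\mu(X_J)+o(1),\qquad d_\beta(Y_J,Y_{J'})=b\,\mu(X_J\mathbin\triangle X_{J'})+o(1).$$

By (E5), $\mu(X_J)\to m_J$, and the sets $X_J$ partition $X$ up to a vanishing proportion.

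For almost all $x$, we have $xw=x$ exactly when the $R_1$-partner and the $R_w$-partner of $E(x)$ coincide. Therefore

$$d_\beta(R_1,R_w)=2b\bigl(1-\mu(\operatorname{Fix}w)\bigr)+o(1),$$

and (E5) gives $\mu(\operatorname{Fix}w)\to\sum_{J\ni w}m_J$ for $w\in W$.

If $w\in J$, then $Y_J\le R_w$, so almost all of $X_J$ lies in $\operatorname{Fix}w$. Comparing proportions shows that $\operatorname{Fix}w$ differs from $\bigcup_{J\ni w}X_J$ by $o(|X|)$ points. Thus all but $o(|X|)$ points of $X_J$ have pattern $J$. ∎

## 5. A Universal Test

**Definition 5.1** A *test* $\varphi(x)$ is a Boolean combination of finitely many statements $xw=x$, with $w$ in a free group of finite rank. It is *satisfiable* if it holds at every point of some finite action. It is *almost satisfiable* if there are finite actions in which it holds at a proportion of points tending to $1$. □

**Theorem 5.2** ([BOW 24, Theorem 7.3] with [BOW 25, Theorem 1.1]) *From a Turing machine $M$ one can compute a test $\varphi_M$ that is satisfiable if $M$ halts, and is not almost satisfiable otherwise.*

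Those papers use a finite probability distribution on such conditions. If $M$ halts, some finite action is accepted with probability $1$. Otherwise the supremum of the acceptance probabilities is below $1$. Our $\varphi_M$ is the conjunction of the conditions of positive probability.

To fix the number of partitions, we replace all the $\varphi_M$ by one test. We use two observations.

First, a test may contain statements $xv=xw$ and $xw\in P$, where $P$ is one of finitely many unknown subsets. To encode $P$, introduce a new generator and read $P$ as its set of fixed points. Any subset can be obtained, with its proportion unchanged, by doubling the action and letting the new generator exchange the two copies of each point outside $P$. Unknown functions with finitely many values can therefore be used too.

Second, actions can be *restricted*. Suppose that $P$ has proportion bounded away from zero, and that $w_1,\dots,w_m$ map almost all of $P$ into $P$. Then they agree almost everywhere on $P$ with permutations of $P$. Every fixed word in the $w_i$ agrees almost everywhere on $P$ with the same word in these permutations.

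**Theorem 5.3** *There are a test $\Phi$, involving subsets $P_1$ and $P_2$, and a computable map $M\mapsto q_M$ into the positive integers, with the following properties for $q=q_M$.*

*(a) If $M$ halts, $\Phi$ holds everywhere in a finite action in which $P_1$ and $P_1\cap P_2$ have proportions $1/q$ and $1/q^2$.*

*(b) If $\Phi$ holds almost everywhere in a sequence of finite actions in which these proportions tend to $1/q$ and $1/q^2$, then $M$ halts.*

**Proof.** *Reduction to three generators.* Let $\varphi_M$ have generators $c_0,\dots,c_{m-1}$. Take generators $g_1,g_2$ and a subset $P$, and put $w_i=g_2^ig_1g_2^{-i}$. Require that $xg_2^i\in P$ for some $0\le i<m$. For $x\in P$, require that every $xw_i$ lies in $P$, and that $\varphi_M(x)$ holds with $w_i$ in place of $c_i$.

If $X$ satisfies $\varphi_M$, then $X\times\mathbb Z_m$ satisfies the new test, with

$$(x,i)g_1=(xc_i,i),\qquad(x,i)g_2=(x,i+1),\qquad P=X\times\{0\}.$$

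If the new test is almost satisfiable, so is $\varphi_M$, by restriction to $P$. Encoding $P$ by $g_3$, we may assume that $\varphi_M$ uses only $g_1,g_2,g_3$.

*The integer $q$.* Write $\varphi_M$ as a nonempty conjunction of clauses, and encode it by a string of digits. The digits $1,\dots,6$ stand for the letters $g_i^{\pm1}$. A literal $xw=x$ is written as the letters of $w$ followed by $7$. A literal $xw\ne x$ is written in the same way with $8$. Each clause is followed by $9$. Let $q$ have this string as its decimal expansion, least significant digit first. It has fewer than $q$ digits.

*The test $\Phi$.* It has generators $t,u,p,g_1,g_2,g_3$ and subsets $P_1,P_2,P_3$. It also has $\{0,1\}$-valued functions $\mathrm{alt}$, $\mathrm{car}$, $\mathrm{flag}$, and a digit-valued function $\mathrm{dig}$. Put $O=P_1\cap P_2$. The conditions at $x$ are the following.

**(T1)** $xtu=xut$. Membership in $P_1,P_2,P_3$ is unchanged by $t,u,tu$, respectively. If $x$ lies in two of these sets, it lies in the third. Also,
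$$\mathrm{alt}(xu)-\mathrm{alt}(x)=1_{P_1}(x)-1_{P_3}(x).$$

**(T2)** Let $k=\mathrm{car}(x)$ if $x\in P_2$, and $k=\mathrm{car}(x)+\mathrm{dig}(x)$ otherwise. Then $\mathrm{dig}(xt)=k\bmod10$. The value $\mathrm{car}(xu)$ is $1$ if $xu\in P_1$, and $\lfloor k/10\rfloor$ otherwise.

**(T3)** $xg_iu=xug_i$ for each $i$. If $x\in O$, then each $xg_i\in O$, $xp=x$ and $\mathrm{flag}(x)=0$.

**(T4)** If $x\in P_2$, a nonzero value of $\mathrm{dig}(x)$ imposes an instruction:

- For a letter $g$: $xup=xpgu$ and $\mathrm{flag}(xu)=\mathrm{flag}(x)$.
- For $7$: $xup=xu$, and $\mathrm{flag}(xu)=1$ exactly when $\mathrm{flag}(x)=1$ or $xp=x$.
- For $8$: the same, with $xp\ne x$ in place of $xp=x$.
- For $9$: $xup=xu$, $\mathrm{flag}(x)=1$ and $\mathrm{flag}(xu)=0$.

Number the digits from $0$, and let $v_i$ be the part of the current word read before digit $i$. At the start of a literal, at a digit $9$, and beyond the end of the string, $v_i=1$.

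*Proof of (a).* Let $X$ satisfy $\varphi_M$. On the triples $(x,i,j)\in X\times\mathbb Z_q^2$, let $g_1,g_2,g_3$ act on $x$, let $u$ increase $i$, and let $t$ increase $j$. Define $P_1,P_2,P_3$ by $i=0$, $j=0$ and $i=j$. With representatives in $\{0,\dots,q-1\}$, put $\mathrm{alt}=1$ exactly when $0<i\le j$.

Row $j\ne0$ holds the digits of $j$, row $0$ holds those of $q$, and the carries are given by (T2). On row $0$, put $(x,i,0)p=(xv_i,i,0)$, and let the flag record whether a completed literal of the current clause holds at $x$. Elsewhere let $p$ be the identity and the flag be $0$. Then (T1)–(T4) hold, with the stated proportions.

*Proof of (b).* Choose $x$ uniformly, and give $(i,j)\in\mathbb Z^2$ the memberships and function values of $xu^it^j$. Along a subsequence, these random configurations converge in distribution. The limit is translation invariant and almost surely obeys (T1) and (T2) everywhere.

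In such a configuration, $P_1,P_2,P_3$ have the forms $\{i\in B_1\}$, $\{j\in B_2\}$, $\{i-j\in B_3\}$. By (T1),

$$B_1-B_2\subseteq B_3,\qquad B_1-B_3\subseteq B_2,\qquad B_2+B_3\subseteq B_1.$$

If $|B_1|\ge2$, the condition on $\mathrm{alt}$ makes $B_3$ nonempty. The three sets are then translates of one another, and $B_1$ is invariant under $B_1-B_1$. So they are cosets of one subgroup $Q\mathbb Z$, with $Q\ge1$. If $|B_1|\le1$, put $Q=\infty$.

By translation invariance, given $Q$, the origin lies in $P_1$ with probability $1/Q$ and in $O$ with probability $1/Q^2$. Thus $1/Q$ has mean $1/q$ and second moment $1/q^2$, so $Q=q$ almost surely. By (T2), the $q$ rows following a row of $P_2$ count from $1$ to $q$.

Return to the finite actions. For almost all $x\in O$, the points $x,xu,\dots,xu^{q-1}$ lie in $P_2$ and carry the digits of $q$. By induction, (T3) and (T4) give $xu^ip=xv_iu^i$ throughout the string. The digits $7$ and $8$ therefore evaluate the literals of $\varphi_M$ at $x$, and each $9$ verifies a clause. Hence $\varphi_M$ holds at almost all points of $O$. By restriction to $O$, it is almost satisfiable, so $M$ halts. ∎

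## 6. Uncomputability of the Distance Cones

Form the system $\Sigma$ of Section 4 for the words of $\Phi$ and the patterns that $\Phi$ accepts. Include in $W$ the generators that encode $P_1$ and $P_2$. Let $n_0$ be the number of symbols, which does not depend on $\beta$. For $n>n_0$, add symbols required to be at distance $0$ from $y_1$.

The proportions of $P_1$ and $P_1\cap P_2$ correspond to two sums of the $m_J$. Let $\Sigma(q)$ be $\Sigma$ together with the equations setting these sums equal to $1/q$ and $1/q^2$. Theorems 4.1 and 5.3 give

$$M\text{ halts}\iff\Sigma(q_M)\text{ has a solution in }\mathcal C_n(d_\beta).\tag{6}$$

Every symbol is within distance $2$ of $y_1$, so all entries of a solution lie in $[0,4]$.

**Lemma 6.1** *We have $\mathcal C_n(d_\beta)\subseteq\mathcal C_n(e_\beta)$. Every solution of $\Sigma$ in the convex hull of $\mathcal C_n(e_\beta)$ belongs to $\mathcal C_n(d_\beta)$.*

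**Proof.** Add many elements to $A$ that are singletons in all the partitions. This leaves $|A|d_\beta$ unchanged and makes all entropies tend to $1$. Then $e_\beta=(1+o(1))d_\beta$, which proves the inclusion.

Write a solution in the convex hull as a finite sum of members of $\mathcal C_n(e_\beta)$. Every triple that is tight for the sum is tight for each summand. By the linear equations at the start of the proof of Lemma 3.1, a summand satisfies (O1) up to a common factor. If that factor is zero, the summand vanishes. Since $\mathcal C_n(d_\beta)$ is convex, it suffices to treat a limit $D=\lim e_\beta/\lambda_k$ satisfying (O1).

The $\lambda_k$ are bounded, because $e_\beta\le1$. Suppose that a subsequence tends to $\lambda>0$. Let $\sigma$ have the least entropy in the cycle $y_1,z_1,y_2,z_2$, and let $\pi,\tau$ be its neighbours. Put $S=\mathcal H_\beta(\pi)+\mathcal H_\beta(\tau)$ and $f(v)=2v/(1+v)$. Then

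$$e_\beta(\pi,\sigma)\ge f\bigl(d_\beta(\pi,\sigma)/S\bigr),\qquad e_\beta(\sigma,\tau)\ge f\bigl(d_\beta(\sigma,\tau)/S\bigr),\qquad e_\beta(\pi,\tau)=f\bigl(d_\beta(\pi,\tau)/S\bigr).$$

The triangle inequality for $d_\beta$ gives $2\lambda\le f(2f^{-1}(\lambda))<2\lambda$, a contradiction.

Thus all the distances $e_\beta$ tend to zero. Since $|\mathcal H_\beta(\pi)-\mathcal H_\beta(\sigma)|\le d_\beta(\pi,\sigma)$, the ratios of the entropies tend to $1$. Therefore $d_\beta=(1+o(1))\mathcal H_\beta(y_1)e_\beta$ on all pairs, and $D\in\mathcal C_n(d_\beta)$. ∎

Consequently, (6) also holds for $\mathcal C_n(e_\beta)$ and for its convex hull.

**Proof of Theorem 1.2.** *Part 1.* Suppose that $\mathcal C_n(\rho)$ is semialgebraic. By the Tarski–Seidenberg theorem, the real $q>0$ for which $\Sigma(q)$ has a solution in this cone form a finite union of points and intervals. The integers among them form a finite or cofinite set. Then (6) decides the halting problem, which is impossible.

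From now on let $\beta$ be computable. Let $V_q(D)$ be the sum of the absolute errors in the equations of $\Sigma(q)$, divided by a fixed integer large enough to make it $1$-Lipschitz in the maximum norm. It is computable in $q$ and $D$.

*Part 2.* The convex hull of $\mathcal C_n(\rho)$ is closed, since $\mathcal C_n(\rho)$ is a closed cone in the nonnegative orthant. It is the intersection of the valid integer half-spaces, because the coefficients of a separating inequality can be increased slightly to rational values.

Suppose that the valid integer inequalities $\ell_1\ge0,\ell_2\ge0,\dots$ can be enumerated. By (6) and compactness, $M$ fails to halt exactly when, for some $m$,

$$\min_{0\le D_{ij}\le4}\Bigl(V_{q_M}(D)+\sum_{i\le m}\max\{0,-\ell_i(D)\}\Bigr)>0.$$

These minima are computable real numbers, uniformly in $M$ and $m$. We could therefore enumerate the machines that do not halt, a contradiction.

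*Part 3.* For $m\ge2$ put $\varepsilon=1/m$. Let $\mathcal G_m$ be the finite set of $n$-point metrics with distances in $\varepsilon^2\mathbb Z\cap[\varepsilon,5]$. We claim that $M$ halts exactly when every $\mathcal G_m$ contains some $D'$ with

$$V_{q_M}(D')\le2\varepsilon,\qquad c_\rho(D')\le1+\varepsilon.\tag{7}$$

If $M$ halts, take a solution in $\mathcal C_n(d_\beta)$ and add $\varepsilon$ to each entry. The result remains in this cone, since the coordinate partitions of $\{0,1\}^n$ are equidistant. Round each entry up to a multiple of $\varepsilon^2$. This preserves the triangle inequality and multiplies each entry by at most $1+\varepsilon$, so (7) holds. Conversely, a limit point of metrics satisfying (7) as $m\to\infty$ lies in $\mathcal C_n(\rho)$ and solves $\Sigma(q_M)$. This proves the claim.

If $c_\rho$ could be approximated to arbitrary accuracy, every failure of (7) would be detected in finite time. Each $\mathcal G_m$ is finite, so we could again enumerate the machines that do not halt. ∎

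## 7. Conclusions

For computable $\beta>1$, the distances among a fixed, sufficiently large number of attributes obey linear laws that no algorithm can list. We have not tried to minimize $n_0$. The number of records must be unbounded, since a fixed set has only finitely many partitions.

In the Gini case the phenomenon is due to the weights $|C|/|A|$ used in [SIM 03], which are the usual weights in decision trees. With the weights $(|C|/|A|)^2$, the distance becomes the proportion of ordered pairs separated by exactly one of the two partitions. Its cone is then the polyhedral cone of $\ell_1$ metrics.

Coarse approximation remains possible. Let $j_x=|\pi(x)\mathbin\triangle\sigma(x)|/|\pi(x)\cup\sigma(x)|$ be the Jaccard distance of the two blocks, which is an $\ell_1$ metric [CHA 02]. Then

$$\min(1,s)\,j_x\le\delta_x(\pi,\sigma)\le2\max(1,s)\,j_x.$$

Also, partitions of a two-element set give every cut metric up to scale. So $c_{d_\beta}(D)$ lies within a factor $2\max(s,1/s)$ of the $\ell_1$ distortion of $D$, which is the value of a linear program. Thus the distortion for the Gini distance $d_2$ can be computed to within a factor $2$, but not to arbitrary accuracy.

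Our argument does not cover $\beta=1$, because the second equality in (1) has no counterpart for Shannon entropy. We leave open whether distortion into the Shannon distance is computable.
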